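# Why does self-normalization generalize? A proof without covers

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-linear model is "self-normalized" when its scores sum to roughly one in most contexts. The main theorem of Andreas and Klein (2015) says that this property transfers from training contexts to unseen ones, uniformly over all bounded parameter settings. We give a proof that uses no cover, union bound or discretization scale. It combines Hoeffding's lemma with the fundamental theorem of calculus, applied to one weight at a time. The inequality as originally printed is false, because it omits the range of the loss. We prove it with that factor restored and with its hypotheses and other constants unchanged. It follows from a scale-invariant bound with no additive error term.

## 1 Introduction

This paper gives a short proof that models which normalize well on a sample also normalize well on the population.

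Summing over a large vocabulary is the most expensive part of querying a log-linear language model. The sum can be skipped if the model has been trained to keep it near one, whether by noise-contrastive estimation (Vaswani et al., 2013) or by a penalty on its logarithm (Devlin et al., 2014). Both methods see only the training contexts. Andreas and Klein (2015) explain their success on new contexts with a uniform convergence bound, which they derive by laying a grid over the parameter space and citing a discretization lemma. Later work by Andreas et al. (2015) studies the likelihood lost to self-normalization, and refers back to that analysis for sample complexity.

The grid argument is the simplest earlier proof we know of. Vector contraction inequalities offer another route (Maurer, 2016; Foster and Rakhlin, 2019). They can give better dependence on the number of features, but they require symmetrization and a concentration inequality for suprema in addition to the contraction step.

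Our approach is to bound the maximum of an exponentiated error by an integral. This idea goes back at least to Salem and Zygmund (1954), and the calculus inequality we use is a variant of the one in Gallagher's (1967) proof of the large sieve. The measure we integrate against is also known. After rescaling, it is the weight measure of an interval in the theory of metric magnitude (Willerton, 2010, Theorem 2, where it is credited to Leinster and Speyer). The closest use of these ideas in learning theory that we know of is by Andreeva et al. (2024), who bound Rademacher complexity through such weightings. Our contribution is to notice that for log-linear models the integral bound can be applied directly, coordinate by coordinate. None of these results is assumed below.

We address two questions. *What* should the bound say, given that its printed form has a counterexample? And *why* does it hold?

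## 2 Preliminaries

A log-linear model with $k$ classes and $d$ features has a weight vector $\theta_y\in\mathbb R^d$ for each class $y$, and sets

$$p(y\mid x;\boldsymbol\theta)=\frac{\exp\{\theta_y^\top x\}}{Z(x;\boldsymbol\theta)},\qquad Z(x;\boldsymbol\theta)=\sum_{y}\exp\{\theta_y^\top x\}.$$

Fix $B,R>0$. The contexts $X,X_1,\dots,X_n$ are independent and identically distributed with $\|X\|_\infty\le R$, and $\boldsymbol\theta$ ranges over $\Theta=[-B,B]^{dk}$. We write $M=dBR$.

**Definition 1.** The *empirical* and *true normalization risks* are

$$\hat{\mathcal L}(\boldsymbol\theta)=\frac1n\sum_{i}|\log Z(X_i;\boldsymbol\theta)|,\qquad \mathcal L(\boldsymbol\theta)=\mathbb E|\log Z(X;\boldsymbol\theta)|.$$

Their *gap* is $\Delta(\boldsymbol\theta)=|\hat{\mathcal L}(\boldsymbol\theta)-\mathcal L(\boldsymbol\theta)|$.

Only two properties of the model are needed. First, every term of $Z$ lies between $e^{-M}$ and $e^M$. Since $\log k\ge0$, this gives

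$$\big|\,|\log Z|-\log k\,\big|\le|\log Z-\log k|\le M. \tag{1}$$

The loss $|\log Z|$ therefore lies in an interval of length $2M$, and $\Delta\le2M$ always. Second,

$$\left|\frac{\partial\log Z}{\partial\theta_{yj}}\right|=p(y\mid x;\boldsymbol\theta)\,|x_j|\le R. \tag{2}$$

We cite one result.

**Hoeffding's lemma** (Hoeffding, 1963). *If a random variable $Y$ takes values in an interval of length $2M$, then $\mathbb E e^{s(Y-\mathbb EY)}\le e^{s^2M^2/2}$ for all real $s$.*

## 3 What should the bound say?

Theorem 2 of Andreas and Klein asserts that, with probability at least $1-\delta$,

$$\Delta(\boldsymbol\theta)\le2\sqrt{\frac{dk(\log M+\log n)+\log\frac1\delta}{2n}}+\frac2n. \tag{3}$$

Their proof and discussion show that this is meant to hold for all $\boldsymbol\theta\in\Theta$ simultaneously, and that is the reading we adopt.

**Observation.** *Equation 3 can fail with probability one, even for a single fixed $\boldsymbol\theta$.*

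Take $d=k=R=1$ and $\theta=B=M$, and let $X$ be uniform on $\{0,1\}$. The loss is $MX$, so for odd $n$ every sample has $\Delta\ge M/(2n)$. The right side of Equation 3 grows only like $\sqrt{\log M}$. For instance, at $n=1$, $M=100$ and $\delta=1/2$, the gap is always $50$, while the claimed bound is less than $6$.

The original proof uses the discretization lemma in a form that ignores the range of the loss. The natural repair is to multiply the square root by the length of the interval in Equation 1 whenever that length exceeds one, that is, by

$$W=\max\{1,2M\}.$$

The example shows that any valid multiplier must grow at least as fast as $M/\sqrt{\log M}$, so little more could be hoped for.

## 4 Why does the bound hold?

We first state the result in the form the proof produces.

**Theorem 1.** *For every $t>0$,*

$$\Pr\Big[\max_\Theta\Delta>t\Big]\le2\Big(1+\frac{2nt}{dM}\Big)^{dk}\exp\Big\{-\frac{nt^2}{2M^2}\Big\}. \tag{4}$$

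*Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_\Theta\Delta\le2M\sqrt{\frac{dk\log(1+4n/d)+\log\frac2\delta}{2n}}. \tag{5}$$

*Proof sketch* (Appendix A has the complete proof). Let $g=e^{\lambda\Delta}$. By Equation 2, the slope of $g$ in any one weight is at most $2\lambda R$ times its height. Integrating that slope bounds every value of $g$ by $1+2\lambda BR$ times a fixed average of $g$. We can thus exchange maximum and expectation at a cost of one such factor per weight:

$$\mathbb E\max_\Theta g\le(1+2\lambda BR)^{dk}\max_\Theta\mathbb Eg.$$

Hoeffding's lemma bounds the right side, and Markov's inequality finishes the proof.

When $M\ge10$ we have $2(1+4n/d)^{dk}\le(Mn)^{dk}$. Equation 5 then gives the repaired bound at once, with the smaller multiplier $M$ and without the term $2/n$. For general $M$, the original constants are recovered by the arithmetic in Appendix B.

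**Corollary 2** (the Andreas–Klein bound, repaired). *Let $\delta\in(0,1)$, and suppose the expression under the square root below is nonnegative. With probability at least $1-\delta$,*

$$\max_\Theta\Delta\le2W\sqrt{\frac{dk(\log dBR+\log n)+\log\frac1\delta}{2n}}+\frac2n. \tag{6}$$

*In particular, Equation 3 holds exactly as printed when $dBR\le1/2$.*

These bounds are uniform in $\boldsymbol\theta$, so they apply to the output of any training procedure.

The earlier proof is already short, so we spell out what has been saved. With its cited lemma unpacked, it uses Hoeffding's lemma, Markov's inequality and an estimate for perturbing all the weights together. It then takes four more steps:

1. Construct a grid and count its points.
2. Take a union bound over the grid.
3. Transfer the result to points off the grid.
4. Choose the spacing to balance the size of the grid against the transfer error.

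Our proof keeps Hoeffding's lemma and Markov's inequality. It uses the partial derivative in Equation 2 in place of the perturbation estimate, and it replaces all four remaining steps with one inequality for functions of a single variable. Nothing is approximated, so Equation 5 has no additive error.

## 5 Relation to neural networks

Linearity enters the proof only through Equations 1 and 2. Consider any model with $m$ weights in $[-B,B]$ whose loss is $R$-Lipschitz in each weight separately and takes values in an interval of length $2M$. Here $M$ and $R$ may be arbitrary positive constants. The argument of Appendix A gives

$$\Pr\big[\max\Delta>t\big]\le2\big(1+2nBRt/M^2\big)^m\exp\{-nt^2/(2M^2)\}.$$

For a deep network it is therefore enough to bound the output scores and the individual entries of the gradient. No cover of the network's outputs is required.

## 6 Conclusion

We have corrected the generalization bound for self-normalized log-linear models and proved the corrected bound without discretization. Uniform convergence holds because the log-normalizer has bounded range and bounded slope in each weight. The first property keeps the exponentiated gap small on average, and the second keeps its maximum within a fixed factor of its average.

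## A Uniform convergence

*Proof of Theorem 1.* Put $\lambda=nt/M^2$ and $g(\boldsymbol\theta)=e^{\lambda\Delta(\boldsymbol\theta)}$.

*One parameter setting.* For fixed $\boldsymbol\theta$ the $n$ losses are independent and satisfy Equation 1. Using $e^{|z|}\le e^z+e^{-z}$ and Hoeffding's lemma with $s=\pm\lambda/n$,

$$\mathbb Eg(\boldsymbol\theta)\le2e^{\lambda^2M^2/(2n)}. \tag{7}$$

*One weight.* Fix the sample, and regard $g$ as a function of a single weight $w$. By Equation 2, both $\hat{\mathcal L}$ and $\mathcal L$ are $R$-Lipschitz in $w$. Hence $g$ is Lipschitz on $[-B,B]$, with $|g'|\le2\lambda Rg$ almost everywhere. Averaging the identities $g(w)=g(-B)+\int_{-B}^wg'$ and $g(w)=g(B)-\int_w^Bg'$ gives

$$g(w)\le\frac{g(-B)+g(B)}2+\lambda R\int_{-B}^Bg(v)\,dv=\int g\,d\nu. \tag{8}$$

Here $\nu$ puts mass $1/2$ on each endpoint and has density $\lambda R$ between them, so its total mass is $1+2\lambda BR$.

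*All weights.* The positive measure $\nu$ depends on neither the sample nor the other weights. Applying Equation 8 to each weight in turn gives $\max_\Theta g\le\int g\,d\nu^{\otimes dk}$. By Markov's inequality, Tonelli's theorem and Equation 7,

$$\Pr\Big[\max_\Theta\Delta>t\Big]\le e^{-\lambda t}\int\mathbb Eg\;d\nu^{\otimes dk}\le2(1+2\lambda BR)^{dk}\,e^{\lambda^2M^2/(2n)-\lambda t}.$$

Substituting the value of $\lambda$ gives Equation 4.

For Equation 5, let $t$ be its right side. If $t\ge2M$, the claim holds surely. Otherwise $2nt/(dM)\le4n/d$, and the right side of Equation 4 is at most $\delta$. $\square$

## B Recovering the original constants

*Proof of Corollary 2.* Write

$$A=Mn,\qquad H=dk\log A+\log\tfrac1\delta,\qquad t=W\sqrt{2H/n}.$$

The right side of Equation 6 is $t+2/n$. Since $\Delta\le2M$, we may assume $t+2/n<2M$, that is, $nt<2(A-1)$. Then $A>1$ and $H\ge\log A>0$. Using $W^2\ge2M$ and $\log A\ge2(A-1)/(A+1)$,

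$$4(A-1)^2>(nt)^2=2nW^2H\ge4A\log A\ge\frac{8A(A-1)}{A+1}.$$

Thus $A^2-1>2A$, so $A>2.4$.

Let $\kappa=W/M=\max\{2,1/M\}$. Then $2nt/(dM)\le4\kappa(A-1)$ and $nt^2/(2M^2)=\kappa^2H$, so Equation 4 gives

$$\Pr\Big[\max_\Theta\Delta>t\Big]\le\left(\frac{2+8\kappa(A-1)}{A^{\kappa^2}}\right)^{dk}\delta^{\kappa^2}.$$

By Bernoulli's inequality, together with $\kappa\ge2$ and $(A+1)(A^2+1)>18$,

$$A^{\kappa^2}-1\ge\frac{\kappa^2}4(A^4-1)\ge9\kappa(A-1)\ge1+8\kappa(A-1).$$

The fraction is therefore at most one, and the probability is at most $\delta$. $\square$
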